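\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dn}{dn}

\title{Admissible Lag Kernels:\\ What a Bank of Attention Heads Should Keep of the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamical Kernel Attention (DKA) derives each head's lag kernel from a
stochastic model of the tokens. We ask whether, on data from that very model,
these are the kernels a bank of heads should use. With unit robust weights and
a noise level known only to the readout, they are not. Any $H$ lag kernels are
matched or beaten, at all noise levels in a given range at once, by $H$ ALiBi
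heads or a limit of such heads. Every bank containing a DKA head with positive
forcing is strictly improved. This is a case of a general theorem: for a
Gaussian signal in white noise, the undominated banks are exactly the spans of
Wiener predictors and their limits. We also show that every local minimum of
the average error is such a span. For DKA's model, we compute the error in
closed form and determine the minimax error over all kernels, which a nearly
geometric spectrum attains in the limit of long horizons.
\end{abstract}

\section{Introduction}

A Kalman filter is tuned to its noise: the noisier the observations, the
longer the stretch of the past it averages. The lag kernel of an attention
head is fixed once training ends. A layer compensates by carrying several
heads with different kernels, and leaves later computation to combine them.

Racioppo's Dynamical Kernel Attention \cite{dka} derives these kernels. It
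treats tokens as noisy observations of a stationary Ornstein--Uhlenbeck state,
and obtains an exponential decay divided by a variance that grows with the
accumulated forcing. That paper reports two facts that call the resulting
kernel into question. On data from the model, a head's error stays above that
of the exact estimate. On text, training nearly switches the forcing off: the
ratio of stationary variance to observation noise starts at $0.5$ and, in the
last block, ends between $10^{-5}$ and $0.05$.

We ask which banks of $H$ kernels are \emph{admissible} under DKA's model,
meaning that no other bank is as accurate at every noise level and more
accurate at some. For one known level the answer is classical, since the
steady-state Kalman filter has an exponential kernel \cite{muth}. For a range
of levels, $H$ exponentials are exact at only $H$ of them. One might expect
kernels that mix many time scales, as DKA's kernel and power laws do, to be a
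better hedge. We show that such hedging never helps. Our contributions are:

\textbf{(i)} A complete class theorem. For a Gaussian signal in white noise,
any $H$ linear measurements of the past are matched or beaten, on a whole
interval of noise levels, by a bank of $H$ Wiener predictors
(Theorem~\ref{thm:class}).

\textbf{(ii)} The admissible banks under DKA's model, with their exact error.
They are the banks of ALiBi slopes and their limits, and none contains a head
with positive forcing (Proposition~\ref{prop:linear}).

\textbf{(iii)} A description of trained banks. Every local minimum of the
average error over free kernels spans $H$ distinct Wiener predictors, and every
global minimum over DKA heads has zero forcing
(Proposition~\ref{prop:train}).

\textbf{(iv)} The minimax error over all kernels when both decay and noise are
unknown, and a limit on what rotations and projections can add
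(Propositions~\ref{prop:minimax} and~\ref{prop:mix}).

\section{Related Work}

\paragraph{Lag biases and decay spectra.}
ALiBi \cite{alibi} uses linear biases with geometric slopes, and KERPLE
\cite{kerple} proposes other shapes. Litman and Guo \cite{litman} single out
the linear bias as the maximum-entropy prior with a given mean lag. Cao
\cite{cao} derives geometric decay rates and their order of convergence for
approximating a power law by exponentials. These works justify a shape by a
modeling principle, or optimize within a shape. We compare all square-summable
kernels by their estimation error, with no loss of constants.

\paragraph{Filter banks for unknown dynamics.}
Running several Kalman filters in parallel goes back to Magill \cite{magill}.
Spectral filtering \cite{hazan} instead uses eigenvectors of a Hankel matrix,
which approximate exponentials best on average in the Euclidean norm, and
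Rashidinejad et al.\ \cite{slip} bound the Kolmogorov width of families of
Kalman filters in this way. Rational bases are known to have errors governed by
Blaschke products, and to attain the widths of certain balls of analytic
functions \cite{obf}. Our family is a curve of filters, and the norm that
measures estimation error changes along it. In that norm, a bank of Magill's
kind beats any other bank pointwise.

\paragraph{Rational Krylov and reduced basis methods.}
Spans of Wiener predictors are rational Krylov spaces \cite{guettel}, also
called snapshot spaces. Their convergence for one-parameter problems is well
studied \cite{maday,hannukainen}. For a general compact set in a Hilbert space,
restricting to $H$ snapshots can cost a factor of order $H$ in the width
\cite{binev}. Theorem~\ref{thm:class} shows that for a shifted positive
operator, in the energy norm, it costs nothing at any parameter value. We know
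of no earlier statement of this fact. Several of our tools are classical.
Appendix~\ref{app:class} uses a zero-counting argument for positive sums
\cite{braess} and the error formula of multipoint Pad\'e approximation
\cite{gonchar}; it resembles complete class results in optimal design
\cite{yang}. Appendix~\ref{app:train} is a subspace version of the
interpolation conditions of optimal model reduction \cite{meier,mlinaric}.
Zolotarev's points are a standard choice of poles and of finite-difference
grids \cite{guettel,ingerman}.

\section{Method}

We first describe a bank by the span of its kernels. We then find the spans
that cannot be improved, and ask which of them training and worst-case design
select.

\subsection{Model}

We use the setting of the evidence analysis in \cite{dka}: one mode in its
rotated frame, unit token spacing, and robust weights equal to one. Index
tokens by their lag $t\ge0$, so that $x_0$ is the present state, and scale the
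stationary variance to one. The states are centered Gaussian, and
\begin{equation}
\label{eq:model}
\operatorname{Cov}(x_s,x_t)=\varphi^{|s-t|},\qquad
\varphi=e^{-\mu}\in(0,1),\qquad
y_t=x_t+\varepsilon_t,
\end{equation}
with independent $\varepsilon_t\sim\mathcal N(0,\lambda)$. The context is
infinite. The noise level $\lambda$ ranges over a compact interval
$I\subset(0,\infty)$ of positive length.

A DKA head has its own decay $\mu_h>0$, stationary variance $v_h\ge0$ and noise
variance $\eta_h^2>0$. Its forcing is $2\mu_hv_h$. It returns
\begin{equation}
\label{eq:dka}
\frac{\sum_{t\ge0}g(t)y_t-Sy_0}{\gamma^{-2}+S},
\qquad
g(t)=\frac{e^{-\mu_ht}}{v_h(1-e^{-2\mu_ht})+\eta_h^2},
\end{equation}
where the evidence $S$ and the null slot $\gamma^{-2}$ are constants. The
residual stream holds $y_0$, so the head contributes exactly the measurement
$\ip gy:=\sum_{t\ge1}g(t)y_t$. The same is true of a softmax head with constant
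content logits, where $g$ is the exponential of its lag bias. An ALiBi head of
slope $m$ has $g(t)=e^{-mt}$. Up to scale, this is the DKA kernel with
$\mu_h=m$ and no forcing.

\paragraph{Why the noise level varies.}
Queries differ in how many tokens are relevant to them. Suppose each past token
is kept independently with probability $p$ and rescaled by $1/p$, and is
otherwise set to zero. The past then has the second moments of
Eq.~\ref{eq:model} with noise level $(1+\lambda)/p-1$. For linear estimates, a
range of relevance therefore acts as a range of noise.

\subsection{Banks and Risk}

A \emph{bank} of $H\ge1$ heads is the span $V$ of $H$ real kernels in
$\ell^2=\ell^2(\{1,2,\dots\})$. Its \emph{risk} is
\[
R_V(\lambda):=\operatorname{Var}\big(x_0\mid y_0,\ \ip gy\text{ for }g\in V\big).
\]
This is the least mean squared error of any readout, linear or not, that sees
the current token and the head outputs and knows the model parameters. We write
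$P(\lambda)$ for the error of the Kalman filter, which sees every token. One
bank \emph{dominates} another if its risk is no larger on $I$ and is smaller
somewhere. A bank is \emph{admissible} if no bank of $H$ heads dominates it.

\paragraph{General signals.}
Theorem~\ref{thm:class} and Proposition~\ref{prop:train}(i) need little of
Eq.~\ref{eq:model}. They hold for a finite or infinite context, and for any
centered Gaussian signal with $\operatorname{Var}x_0=1$ whose past has a
bounded covariance operator $C$. Write $c_t=\operatorname{Cov}(x_0,x_t)$ for
$t\ge1$. We assume that
\begin{equation}
\label{eq:nondeg}
c,\ Cc,\ \dots,\ C^Hc\quad\text{are linearly independent.}
\end{equation}
If this fails, their span is a bank that is exact at every noise level.

\paragraph{Wiener banks.}
The best predictor of $x_0$ from the past has kernel
$u(\lambda)=(C+\lambda)^{-1}c$. For a list
$\Lambda=(\lambda_1,\dots,\lambda_H)$ of levels in $I$, the \emph{Wiener bank}
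is
\[
W_\Lambda:=\spn\{u(\lambda_1),\dots,u(\lambda_H)\}.
\]
A level listed $j$ times contributes the derivatives $u,u',\dots,u^{(j-1)}$,
which is the limit of the span as $j$ levels merge.

\subsection{Admissible Banks}

\begin{theorem}[Complete class]
\label{thm:class}
For every bank $V$ of $H$ heads there is $\Lambda\in I^H$ with
\[
R_{W_\Lambda}(\lambda)\le R_V(\lambda)\qquad\text{for all }\lambda\in I.
\]
Unless $V=W_\Lambda$, the inequality is strict at all but at most $H$ levels.
The admissible banks are exactly the Wiener banks (Appendix~\ref{app:class}).
\end{theorem}

A bank may be exact at no level and spread its error evenly over $I$. The
theorem replaces it by a bank that is exact at selected levels and gives up
nothing between them. Any design criterion that is monotone in the risk can
therefore be optimized over $H$ numbers in place of $H$ sequences.

To apply this to Eq.~\ref{eq:model}, define the \emph{Kalman slope} $m>\mu$ and
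three related quantities by
\begin{equation}
\label{eq:slope}
\cosh m=\cosh\mu+\frac{\sinh\mu}{\lambda},\qquad
a=e^{-m},\qquad
\beta=\frac{\varphi-a}{1-a\varphi},\qquad
\zeta=a\beta .
\end{equation}
For $b\in(0,1)^H$, $\zeta\in[0,1)$ and $X\in[0,1]$, put
\[
B_b(a):=\prod_{h=1}^H\frac{a-b_h}{1-ab_h},
\qquad
\Psi(\zeta,X):=\frac{1+\zeta X}{1-\zeta^2X}.
\]
The function $\Psi$ is nondecreasing in both arguments and convex in $X$.

\begin{proposition}[Linear biases and their error]
\label{prop:linear}
Under Eq.~\ref{eq:model}, the following hold (Appendix~\ref{app:linear}).
\begin{enumerate}
\item[(i)] The admissible banks are exactly the spans of
$e^{-m_1t},\dots,e^{-m_Ht}$, where each $m_h$ is the Kalman slope of a level in
$I$. A slope listed $j$ times contributes $t^ie^{-m_ht}$ for $0\le i<j$.
\item[(ii)] A bank is inadmissible if it contains a DKA kernel with positive
forcing, a power law, or a nonzero kernel of finite support.
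\item[(iii)] For the banks in (i), and for any bank of $H$ distinct positive
slopes, with $b_h=e^{-m_h}$,
\begin{equation}
\label{eq:exact}
\frac{R_V(\lambda)}{P(\lambda)}=\Psi\big(\zeta,B_b(a)^2\big)
\qquad\text{for all }\lambda>0.
\end{equation}
\end{enumerate}
\end{proposition}

The forcing in the data still matters, but it belongs in the slope. When $m$ is
small, Eq.~\ref{eq:slope} reads $m^2\approx\mu^2+2\mu/\lambda$, and
$2\mu/\lambda$ is the ratio of forcing to observation noise. An admissible head
thus decays faster than the state it tracks. By Eq.~\ref{eq:exact}, each
further head multiplies $B_b^2$ by a factor that depends only on its own slope
and the Kalman slope.

\subsection{Training}

Let $\nu$ be a distribution on $I$ with more than $H$ points in its support.
The population loss of a bank is
$\mathcal L(g_1,\dots,g_H):=\int R_V\,d\nu$, where $V=\spn\{g_h\}$.

\begin{proposition}[Trained banks]
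\label{prop:train}
The following hold (Appendix~\ref{app:train}).
\begin{enumerate}
\item[(i)] The loss attains its minimum on $(\ell^2)^H$. Every local minimizer
spans a Wiener bank with $H$ distinct levels.
\item[(ii)] Under Eq.~\ref{eq:model}, the loss attains its minimum over the
parameters $(\mu_h,v_h,\eta_h^2)_{h\le H}$ of DKA heads. Every such global
minimizer has $v_h=0$ in every head.
\end{enumerate}
\end{proposition}

A vanishing learned forcing is therefore not evidence that the data lack
forcing. It is the optimum even when the data follow the stochastic model
exactly.

\subsection{Spectrum}

Now let the decay be unknown as well. Fix $0<a_-<a_+<1$, and let $\mathcal M$
contain every model $(\varphi,\lambda)$ with $a\in[a_-,a_+]$. These are the
models whose Kalman horizon $1/m$ lies in a given range. Define
\[
\Gamma_H:=\inf_{\dim V\le H}\ \sup_{\mathcal M}\ \frac{R_V}{P}.
\]
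The variable $k=(1-a)/(1+a)=\tanh(m/2)$ maps $[a_-,a_+]$ onto an interval
$J=[k_-,k_+]$. Its Zolotarev numbers are
\[
Z_n:=\inf_\psi\frac{\sup_{J}|\psi|}{\inf_{-J}|\psi|}
\ \le\ 4\exp\Big(-\frac{\pi^2n}{\log(4k_+/k_-)}\Big),
\]
where $\psi$ ranges over rational functions of degree at most $n$; the bound is
from \cite{bt}. Let $K$ be the complete elliptic integral of the first kind and
$\dn$ the Jacobi function, both of modulus $(1-k_-^2/k_+^2)^{1/2}$.

\begin{proposition}[Minimax error]
\label{prop:minimax}
For every $H$,
\[
\Gamma_H=\min_{b\in[a_-,a_+]^H}\ \max_{a\in[a_-,a_+]}\Psi\big(a,B_b(a)^2\big),
\qquad
\Psi(a_-,Z_H)\le\Gamma_H\le\Psi(a_+,Z_H).
\]
The ALiBi bank with slopes given by
\begin{equation}
\label{eq:nodes}
\tanh\frac{m_h}{2}=k_h:=k_+\dn\Big(\frac{2h-1}{2H}K\Big),\qquad h=1,\dots,H,
\end{equation}
has $R_V/P\le\Psi(a_+,Z_H)$ on all of $\mathcal M$ (Appendix~\ref{app:minimax}).
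\end{proposition}

If $k_+\to0$ with $k_+/k_-$ fixed, both bounds tend to $(1+Z_H)/(1-Z_H)$. For
long horizons, Eq.~\ref{eq:nodes} is therefore optimal among all kernels,
including the constant. Away from the ends of $J$, consecutive $k_h$ have ratio
close to $e^{K/H}$, so the spectrum is nearly geometric.

\paragraph{Rotations and projections.}
An isotropic head acts on $d$ independent copies of the mode. A bank of $H$
such heads takes $Hd$ real measurements, and value rotations and projections
let these mix the copies. This cannot improve the exponential rate in $H$.

\begin{proposition}[Mixing channels]
\label{prop:mix}
Take $d$ independent copies of Eq.~\ref{eq:model} and any $Hd$ linear
measurements of their past with square-summable coefficients. Let $R_V$ be the
covariance of the present state given these measurements and the current token.
Then
\[
\sup_{\mathcal M}\ \frac{\operatorname{tr}R_V}{d\,P}\ \ge\ \Psi\big(a_-,Z_H/4\big)
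\]
for every $d$ (Appendix~\ref{app:minimax}).
\end{proposition}

\section{Examples}

The numbers below evaluate our formulas at settings from \cite{dka}. We trained
no models.

\paragraph{One head.}
The evidence figures of \cite{dka} use $\mu=0.05$ and, in our scaling,
$\lambda=0.25$. There, the head that is given the true parameters does not
reach the exact error. Eq.~\ref{eq:slope} gives $m\approx0.62$. A single head
with no forcing and about twelve times the true decay has $B_b(a)=0$, so its
risk equals the Kalman error.

\paragraph{Eight heads.}
The language models of \cite{dka} have eight heads with horizons from $1$ to
$3162$ tokens. Taking this as the range of Kalman horizons gives
$k_+/k_-\approx2922$, $K\approx9.37$ and $Z_8\approx8.7\cdot10^{-4}$. The bank of
Eq.~\ref{eq:nodes} is then within $0.18\%$ of the Kalman error on all of
$\mathcal M$, and no eight kernels are within $0.04\%$.
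Table~\ref{tab:spectrum} shows that its spacing is close to the one DKA
inherits from RoPE.

\begin{table}[h]
\centering
\caption{Horizons in tokens. The range is taken from DKA, so the comparison
concerns only the spacing.}
\label{tab:spectrum}
\small
\begin{tabular}{lcccccccc}
\toprule
Head & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\midrule
DKA & 1.0 & 3.2 & 10.0 & 31.6 & 100 & 316 & 1000 & 3162\\
Eq.~\ref{eq:nodes} & 1.2 & 3.2 & 10.1 & 32.6 & 105 & 338 & 1060 & 2690\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Under the model from which DKA is derived, the admissible lag kernels can be
listed exactly: they span exponentials with real slopes, or limits of these.
The forcing term of DKA's kernel is never admissible, and it is absent at the
optimum of training. The same model does support a nearly geometric spectrum.

Our heads do not use content. Weights that depend on the tokens could adapt a
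kernel to the noise, and are not covered. Attaining $R_V$ requires a readout
whose coefficients depend on the model parameters, which a fixed output
projection does not provide. The main experiments of \cite{dka} use text and
fixed decays, so Proposition~\ref{prop:train} is consistent with the collapse
of the forcing seen there but does not prove it. We also do not know the best
constant in place of the $4$ in Proposition~\ref{prop:mix}.

\appendix

\section*{Appendix Contents}

\noindent\textbf{Appendix~\ref{app:class}: The Complete Class.}
\emph{Proof of Theorem~\ref{thm:class}.}

\noindent\textbf{Appendix~\ref{app:linear}: Linear Biases and Their Error.}
\emph{A reflection identity and the proof of Proposition~\ref{prop:linear}.}

\noindent\textbf{Appendix~\ref{app:train}: Trained Banks.}
\emph{Proof of Proposition~\ref{prop:train}.}

\noindent\textbf{Appendix~\ref{app:minimax}: Minimax Error.}
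\emph{Proofs of Propositions~\ref{prop:minimax} and~\ref{prop:mix}.}

\section{The Complete Class}
\label{app:class}

\paragraph{Setting.}
We work with a general signal. By Cauchy--Schwarz,
$\ip cg^2\le\ip g{Cg}$, so $c\in\ell^2$. Write
$\|g\|_\lambda^2=\ip g{(C+\lambda)g}$. The variance of $x_0$ explained by the
heads, and by the whole past, is
\[
F_V(\lambda)=\max_{g\in V}\big(2\ip cg-\|g\|_\lambda^2\big),
\qquad
F(\lambda)=\ip c{u(\lambda)}\le\frac{\|C\|}{\|C\|+\lambda}<1 .
\]
Completing the square, and then conditioning on $y_0$, gives
\begin{equation}
\label{eq:gap}
F-F_V=\min_{g\in V}\|u(\lambda)-g\|_\lambda^2,
\qquad
\frac1{R_V}=\frac1\lambda+\frac1{1-F_V}.
\end{equation}
So $R_V$ is strictly decreasing in $F_V$. Let $e_j$ be an orthonormal
eigenbasis of the compression of $C$ to $V$, with eigenvalues $\theta_j\ge0$.
The maximizer $f(\lambda)$ and the maximum are
\begin{equation}
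\label{eq:ritz}
f(\lambda)=\sum_j\frac{\ip c{e_j}}{\theta_j+\lambda}\,e_j,
\qquad
F_V(\lambda)=\sum_j\frac{\ip c{e_j}^2}{\theta_j+\lambda}.
\end{equation}
By partial fractions, a list $\Lambda$ of $n\le H+1$ levels has
\begin{equation}
\label{eq:basis}
W_\Lambda=\spn\Big\{C^j\prod_{h=1}^n(C+\lambda_h)^{-1}c:\ 0\le j<n\Big\}.
\end{equation}
These $n$ vectors are independent by Eq.~\ref{eq:nondeg}.

\begin{lemma}[Contact]
\label{lem:contact}
Let $\lambda_*\in I$. Then $F-F_V=O(|\lambda-\lambda_*|^{2j})$ as
$\lambda\to\lambda_*$ in $I$ if and only if $V$ contains
$u(\lambda_*),\dots,u^{(j-1)}(\lambda_*)$.
\end{lemma}

\paragraph{Proof.}
The norms $\|\cdot\|_\lambda$ are uniformly equivalent to the $\ell^2$ norm on
$I$. By Eq.~\ref{eq:gap}, $F-F_V$ is comparable to $\|\Pi u(\lambda)\|^2$, where
$\Pi$ projects onto $V^\perp$. The analytic function $\Pi u$ is
$O(|\lambda-\lambda_*|^j)$ exactly when its first $j$ Taylor coefficients
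vanish. \hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:class}.}
We raise $F_V$ as far as possible within a class of rational functions lying
below $F$, and then identify the result as the explained variance of a Wiener
bank.

Write $I=[\lambda_0-\delta,\lambda_0+\delta]$ and $\lambda=\lambda_0+\delta\xi$.
For $\theta\ge0$, the function $1/(\theta+\lambda)$ is a positive multiple of
$1/(1+z\xi)$, with $z=\delta/(\theta+\lambda_0)\le\delta/\lambda_0<1$. By the
spectral theorem,
\[
F(\xi)=\int\frac{d\sigma(z)}{1+z\xi}
\]
for a finite positive measure $\sigma$ on $[0,\delta/\lambda_0]$. Its support has
more than $H$ points by Eq.~\ref{eq:nondeg}.

\emph{An extremal function.}
Consider the parameters $(w,z)\in[0,\infty)^H\times[-1,1]^H$ for which
\begin{equation}
\label{eq:class}
r(\xi)=\sum_j\frac{w_j}{1+z_j\xi}
\qquad\text{satisfies}\qquad
F_V\le r\le F\ \text{ on }(-1,1).
\end{equation}
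This set is nonempty by Eq.~\ref{eq:ritz}. It is closed, and it is bounded
because $\sum_jw_j=r(0)\le F(0)$. By dominated convergence, $\int_{-1}^1r$ is
continuous on it, so we may take a maximizer $r$.

Merge equal $z_j$ and drop zero weights, leaving $n\le H$ terms. If $n=0$, then
$F_V=0$ and every Wiener bank is at least as good, so assume $n\ge1$. Since $r$
is bounded, every $|z_j|<1$. Write $r=p/q$, with $q=\prod_j(1+z_j\xi)$ and
$\deg p\le n-1$. These polynomials are coprime, and $q>0$ on $[-1,1]$.

\emph{The gap has at least $2n$ zeros.}
The function $F-r$ is analytic near $[-1,1]$. Suppose it has fewer than $2n$
zeros in $[-1,1]$, counted with multiplicity. Let $\omega$ be a polynomial with
exactly these zeros, signed so that $(F-r)/\omega$ is positive on $[-1,1]$. Then
$\deg\omega\le2n-1$, and $F-r\ge\kappa\omega\ge0$ on $[-1,1]$ for some
$\kappa>0$.

There are real polynomials $p_1,q_1$ with
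\[
qp_1-pq_1=\omega,\qquad\deg p_1\le n-1,\qquad\deg q_1\le n,\qquad q_1(0)=0 .
\]
This is a square linear system of size $2n$, so it suffices to check
injectivity. If $qp_1=pq_1$, then $(p_1,q_1)=(lp,lq)$ for a polynomial $l$ with
$l(0)=0$. Either $\deg q=n$, or some $z_j=0$, in which case $r(\infty)\ne0$ and
$\deg p=\deg q=n-1$. In both cases the degree bounds make $l$ constant, hence
zero.

For small $\epsilon>0$, put
\[
r_\epsilon:=\frac{p+\epsilon p_1}{q+\epsilon q_1}
=r+\frac{\epsilon\,\omega}{q\,(q+\epsilon q_1)} .
\]
Then $r\le r_\epsilon\le F$ on $[-1,1]$, and $r_\epsilon$ has a larger integral.
It also has the form in Eq.~\ref{eq:class}. Indeed,
$z^{-1}r_\epsilon(-1/z)$ is a real polynomial of degree below $n$ over a monic
real polynomial of degree $n$, and at $\epsilon=0$ it equals
$\sum_jw_j/(z-z_j)$. For small $\epsilon$, it still has $n$ simple poles in
$(-1,1)$ with positive residues. This contradicts maximality.

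\emph{The zeros pair up.}
Choose $2n$ zeros $\xi_1,\dots,\xi_{2n}$ of $F-r$ in $[-1,1]$, listing none more
often than its multiplicity. Put
\[
\Omega(\xi)=\prod_i(\xi-\xi_i),\qquad
D(z)=\prod_i(1+z\xi_i),\qquad
Q(z)=\prod_j(z-z_j),\qquad
\tau=\sigma-\sum_jw_j\delta_{z_j}.
\]
Differentiating $F-r=\int(1+z\xi)^{-1}d\tau$ shows that $\tau$ annihilates
$z^l/(1+z\xi_i)^{l+1}$ whenever $\xi_i$ is listed more than $l$ times. These $2n$
functions are independent, and each has the form $G/D$ with $\deg G\le2n-1$.
Hence $\tau$ annihilates every function of that form.

Fix $\xi\in[-1,1]\setminus\{0\}$. The polynomial
$q(\xi)^2D(z)-\Omega(\xi)Q(z)^2$ in $z$ has degree at most $2n$. It vanishes at
$z=-1/\xi$, where $D=\Omega(\xi)/\xi^{2n}$ and $Q^2=q(\xi)^2/\xi^{2n}$. Dividing
it by $(1+z\xi)D(z)$ therefore gives a function that $\tau$ annihilates. Since
$Q(z_j)=0$, this says
\[
q(\xi)^2\,\big(F(\xi)-r(\xi)\big)
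=\Omega(\xi)\int\frac{Q(z)^2}{(1+z\xi)D(z)}\,d\sigma(z).
\]
The integral is positive, because the support of $\sigma$ has more than $n$
points. Thus $\Omega\ge0$ on $[-1,1]$. Outside $[-1,1]$ it is positive, being
monic of even degree with all its roots inside. So every root of $\Omega$ has
even multiplicity, including any root at an endpoint. Halving the
multiplicities gives a list $\Lambda_0$ of $n$ levels in $I$.

\emph{Identification.}
By Lemma~\ref{lem:contact}, $F-F_{W_{\Lambda_0}}$ also vanishes at the roots of
$\Omega$, with at least their multiplicities. So $F_{W_{\Lambda_0}}-r$ has $2n$
zeros. By Eq.~\ref{eq:ritz}, it is a sum of at most $2n$ terms $w/(1+z\xi)$, so
its numerator has degree at most $2n-1$. Hence
$F_{W_{\Lambda_0}}=r\ge F_V$. Extending $\Lambda_0$ to a list $\Lambda$ of $H$
levels only enlarges the span, and gives $R_{W_\Lambda}\le R_V$.

\emph{Admissibility and strictness.}
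Let $\Lambda\in I^H$ be arbitrary, and suppose a bank $V'$ of $H$ heads has
$R_{V'}\le R_{W_\Lambda}$ on $I$. Then $0\le F-F_{V'}\le F-F_{W_\Lambda}$, and
Lemma~\ref{lem:contact} gives $W_\Lambda\subseteq V'$. By dimension,
$V'=W_\Lambda$. So every Wiener bank is admissible.

Now take the $\Lambda$ constructed above, and suppose $V\ne W_\Lambda$. By the
last paragraph, $F_{W_\Lambda}-F_V$ is not identically zero. Its numerator has
degree at most $2H-1$. As it is nonnegative on $I$, its interior zeros are at
least double. If it has $j$ distinct zeros in $I$, then $2j-2\le2H-1$, so
$j\le H$. In particular, $V$ is inadmissible. \hfill$\square$

\section{Linear Biases and Their Error}
\label{app:linear}

\paragraph{Setting.}
We now use Eq.~\ref{eq:model}, and write $s=1-\varphi^2$. Eq.~\ref{eq:slope} is
equivalent to
\begin{equation}
\label{eq:lambda}
\lambda=\frac{sa}{(\varphi-a)(1-a\varphi)},
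\end{equation}
which maps $a\in(0,\varphi)$ onto $(0,\infty)$ with positive derivative.

\paragraph{Proof of (i).}
For $t\ge1$, summing over $j\le t$ and $j>t$ separately gives
\[
\sum_{j\ge1}\varphi^{|t-j|}a^{j-1}
=\frac{\varphi^t-a^t}{\varphi-a}+\frac{\varphi a^t}{1-a\varphi}
=\frac{\varphi^t}{\varphi-a}-\lambda a^{t-1}.
\]
Since $c_t=\varphi^t$, it follows that
\[
u(\lambda)_t=(\varphi-a)\,a^{t-1},\qquad F(\lambda)=\varphi\beta .
\]
The predictors at different levels are independent exponentials. If
Eq.~\ref{eq:nondeg} failed, they would all lie in a finite-dimensional
$C$-invariant space, so it holds. The derivatives $u,\dots,u^{(j-1)}$ span the
kernels $t^ia^t$ with $i<j$. Theorem~\ref{thm:class} now gives (i).

\paragraph{Proof of (ii).}
Every kernel in a bank from (i) decays exponentially, which excludes power
laws. It satisfies a linear recurrence whose characteristic roots are nonzero,
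so it cannot have finite support unless it is zero. Its generating function is
rational.

For the kernel of Eq.~\ref{eq:dka} with $v_h>0$, put $b=e^{-\mu_h}$ and
$\vartheta=v_h/(v_h+\eta_h^2)\in(0,1)$. Expanding the denominator gives
\[
(v_h+\eta_h^2)\sum_{t\ge1}g(t)z^t
=\sum_{n\ge0}\vartheta^n\frac{b^{2n+1}z}{1-b^{2n+1}z}.
\]
The right side is meromorphic in the plane, with a pole at each $b^{-2n-1}$. It
is therefore not rational.

\paragraph{A reflection identity.}
Eq.~\ref{eq:lambda} is unchanged by $a\mapsto1/a$. The next lemma turns this
into a constraint on every bank. We state it for $d$ independent copies, for
use in Appendix~\ref{app:minimax}. Then $V\subset\ell^2\otimes\mathbb R^d$, and
the explained covariance $F_V$ and the risk $R_V$ are $d\times d$ matrices.
Scalars stand for multiples of the identity.

\begin{lemma}[Reflection]
\label{lem:reflect}
Let $\dim V=n$, and for $a\in(0,\varphi)$ define
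\[
X(a):=\Big(1-\frac{F_V}{\varphi\beta}\Big)\Big(1-\frac{\beta F_V}{\varphi}\Big)^{-1}.
\]
Then $X$ is symmetric with eigenvalues in $[0,1]$, and $R_V=P\,\Psi(\zeta,X)$.
Moreover, $\det X$ extends to a nonzero rational function of $a$ of degree at
most $2n$, with $\det X(1/a)=1/\det X(a)$.
\end{lemma}

\paragraph{Proof.}
We have $0\preceq F_V\preceq\varphi\beta$ and
$R_V^{-1}=\lambda^{-1}+(1-F_V)^{-1}$. Both $X$ and $R_V$ are functions of $F_V$,
so for the first two claims we may work with one eigenvalue at a time. Since
$0<\beta<1$, we get $X\in[0,1]$ and $F_V=\varphi\beta(1-X)/(1-\beta^2X)$.

Let $M:=1-\varphi\beta=s/(1-a\varphi)$. Direct substitution gives
\[
\varphi-\beta=aM,\qquad
\frac M\lambda=\frac{\varphi-a}{a},\qquad
\varphi-a-\beta=-\varphi\zeta .
\]
The first identity yields $1-F_V=M(1+\zeta X)/(1-\beta^2X)$. The other two yield
\[
\frac{M}{R_V}=\frac{\varphi-a}{a}+\frac{1-\beta^2X}{1+\zeta X}
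=\frac\varphi a\cdot\frac{1-\zeta^2X}{1+\zeta X}.
\]
The Kalman filter is the case $X=0$, so $P=aM/\varphi$ and
$R_V=P\,\Psi(\zeta,X)$.

In an orthonormal basis of $V$, we have $F_V=L^\top(G+\lambda)^{-1}L$. Here $G$
is the $n\times n$ covariance of the noiseless measurements, and $L$ is their
$n\times d$ covariance with the present state. Neither depends on $a$. By
Sylvester's identity,
\[
\det(1-\alpha F_V)=\frac{\det(G+\lambda-\alpha LL^\top)}{\det(G+\lambda)} .
\]
Apply this with $\alpha=1/(\varphi\beta)$ and $\alpha=\beta/\varphi$, take the
quotient, and multiply both matrices by $(\varphi-a)(1-a\varphi)$. The result is
\[
\det X(a)=\frac{\det N(a)}{\det\big(a^2N(1/a)\big)},
\qquad
N(a):=(\varphi-a)(1-a\varphi)G+sa-\frac{(1-a\varphi)^2}{\varphi}LL^\top .
\]
The entries of $N$ are polynomials of degree at most two. The denominator does
not vanish on $(0,\varphi)$, since $1-\beta F_V/\varphi$ is invertible there.
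The numerator is its reversal, so it is not the zero polynomial either. The
degree bound and the symmetry follow. \hfill$\square$

\paragraph{Proof of (iii).}
Take $d=1$, and first suppose every $b_h<\varphi$, with repeats allowed. Then
$V$ is a Wiener bank for some interval of levels. By Lemma~\ref{lem:contact},
$X$ vanishes to order at least $2j$ at a value $b_h$ listed $j$ times. By
Lemma~\ref{lem:reflect}, it has a pole of the same order at $1/b_h$, and its
degree is at most $2H$. So it has no other zeros or poles, and
$X=\kappa B_b^2$ for a constant $\kappa$. The symmetry gives $\kappa^2=1$, and
$X\ge0$ gives $\kappa=1$. This proves Eq.~\ref{eq:exact}.

For distinct $b_h\in(0,1)$, fix $\varphi$ and $a$. The inner products that
determine $F_V$ in the basis $(b_h^t)_{t\ge1}$ are convergent geometric sums,
rational in $b$, and their Gram matrix is invertible. Both sides of
Eq.~\ref{eq:exact} are therefore rational in $b$. They agree on an open set, so
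they agree for all distinct $b_h\in(0,1)$. \hfill$\square$

\section{Trained Banks}
\label{app:train}

\paragraph{Proof of (i).}
By Theorem~\ref{thm:class}, the infimum of $\mathcal L$ equals its infimum over
Wiener banks. The basis in Eq.~\ref{eq:basis} is independent and continuous in
$\Lambda$, so the loss is continuous on the compact set $I^H$. The minimum is
therefore attained.

Let $(g_h)$ be a local minimizer, with span $V$. Take $f(\lambda)$ from
Eq.~\ref{eq:ritz}, and define the residual
\[
r(\lambda):=c-(C+\lambda)f(\lambda)\in V^\perp .
\]
If $r(\lambda)=0$, then $u(\lambda)=f(\lambda)\in V$. Predictors at $H+1$ distinct
levels are independent, so $r(\lambda_*)\ne0$ for some $\lambda_*$ in the
support of $\nu$.

\emph{Every head is used.}
Let $U=\spn\{f(\lambda):\lambda\in I\}$, and suppose $\dim U<H$. Let
$T:\mathbb R^H\to V$ have columns $g_h$. Choose a subspace $E\subset\mathbb R^H$
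with $TE=U$ and $\dim E=\dim U$, and a unit vector $\alpha\perp E$. Replace $T$
by $T+\epsilon\,r(\lambda_*)\alpha^\top$, with $\epsilon\ne0$.

The new span contains $U$, so the risk rises at no level. It also contains
$T\alpha+\epsilon\,r(\lambda_*)$, whose inner product with $r(\lambda_*)$ is
nonzero. So $f(\lambda_*)$ is no longer optimal, and the risk falls strictly in
a neighborhood of $\lambda_*$. This lowers $\mathcal L$ for every
$\epsilon\ne0$, a contradiction. Hence $U=V$ has dimension $H$. By
Eq.~\ref{eq:ritz}, the $\theta_j$ are distinct and every $\ip c{e_j}$ is nonzero.

\emph{The first-order condition.}
Replace one $e_j$ by $e_j+\epsilon w$, with $w\in\ell^2$. The $g_h$ are fixed
combinations of the $e_j$, so this is a small perturbation of the kernels.
Differentiating the maximum that defines $F_V$ gives
\[
\partial_\epsilon F_V(\lambda)\big|_{\epsilon=0}
=\frac{2\ip c{e_j}}{\theta_j+\lambda}\,\ip{r(\lambda)}w .
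\]
By Eq.~\ref{eq:gap}, $\partial R_V/\partial F_V=-R_V^2/(1-F_V)^2$. All these
functions are smooth in $(\epsilon,\lambda)$, so we may differentiate under the
integral. With $d\tilde\nu=R_V^2(1-F_V)^{-2}d\nu$, local minimality gives
\begin{equation}
\label{eq:orth}
\int\frac{r(\lambda)}{\theta_j+\lambda}\,d\tilde\nu(\lambda)=0,
\qquad j=1,\dots,H.
\end{equation}

\emph{The residual has $H$ zeros.}
Put $q(\lambda)=\prod_j(\theta_j+\lambda)$. The residual equals the projection of
$c-Cf(\lambda)$ onto $V^\perp$, so $qr$ is a vector-valued polynomial of degree
at most $H$. The polynomials $q/(\theta_j+\lambda)$ span all polynomials of
degree below $H$. Eq.~\ref{eq:orth} thus says that $qr$ is orthogonal to all of
them under the positive measure $q^{-2}d\tilde\nu$.

Every coordinate of $qr$ is therefore a multiple of the orthogonal polynomial
of degree $H$ for this measure. The support has more than $H$ points, so that
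polynomial has $H$ distinct zeros $\lambda_1,\dots,\lambda_H$ in $I$. At each of
them $r=0$, so $u(\lambda_h)\in V$. Hence $V=W_\Lambda$.

\paragraph{Proof of (ii).}
By (i) and Proposition~\ref{prop:linear}(i), the minimum over all kernels is
attained by $H$ distinct exponentials. These are DKA kernels with $v_h=0$. So
the minimum over DKA heads is attained, and every minimizer is also a minimizer
over all kernels. Its span is a Wiener bank by (i), and
Proposition~\ref{prop:linear}(ii) excludes $v_h>0$. \hfill$\square$

\section{Minimax Error}
\label{app:minimax}

\paragraph{Setting.}
We use two published facts. First, the infimum defining $Z_H$ is attained by
$\prod_h(k_h-k)/(k_h+k)$, with the distinct points $k_h\in J$ of
Eq.~\ref{eq:nodes}. This is Zolotarev's solution; see \cite{wachspress}. Second,
let $K'$ be the complete elliptic integral of modulus $k_-/k_+$, and put
$\rho=e^{-2\pi K'/K}$. Then, by \cite[Eq.~(3.1) and Corollary~3.2]{bt},
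\begin{equation}
\label{eq:zolo}
\max\Big\{\rho^n,\ \frac{4\rho^n}{(1+\rho^{2n})^4}\Big\}\le Z_n\le4\rho^n .
\end{equation}
The map $a\mapsto1/a$ corresponds to $k\mapsto-k$. If a rational function $\psi$
of degree at most $n$ has $\psi(-k)=1/\psi(k)$, then the ratio defining $Z_n$
equals $\sup_J|\psi|^2$, so
\begin{equation}
\label{eq:sym}
\sup_J|\psi|^2\ge Z_n .
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:minimax}.}
Let $\Gamma^*$ be the min--max in the statement. It is attained, by continuity
and compactness.

\emph{Upper bound.} For distinct $b_h$, Eq.~\ref{eq:exact} holds on all of
$\mathcal M$. Since $\zeta<a$, the bank's worst ratio is at most
$\max_a\Psi(a,B_b(a)^2)$. Lists with distinct entries are dense, so
$\Gamma_H\le\Gamma^*$.

\emph{Lower bound.} Fix a bank $V$ and $\varphi\in(a_+,1)$. Let $I$ be the image
of $[a_-,a_+]$ under Eq.~\ref{eq:lambda}. Theorem~\ref{thm:class} and
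Proposition~\ref{prop:linear} give $b\in[a_-,a_+]^H$, depending on $\varphi$,
with
\[
R_V/P\ge\Psi\big(a\beta,B_b(a)^2\big)\qquad\text{for all }a\in[a_-,a_+].
\]
As $\varphi\to1$, we have $\beta\to1$ uniformly on $[a_-,a_+]$. The function
$\Psi$ is uniformly continuous on $[0,a_+]\times[0,1]$. Hence
$\sup_{\mathcal M}R_V/P\ge\Gamma^*$.

\emph{Zolotarev's points.} If $b_h$ corresponds to $\kappa_h\in J$, then
$B_b(a)=\prod_h(\kappa_h-k)/(\kappa_h+k)$. By Eq.~\ref{eq:sym},
$\max_aB_b(a)^2\ge Z_H$, with equality when $\kappa_h=k_h$. Monotonicity of
$\Psi$ gives both bounds on $\Gamma_H$ and the guarantee for
Eq.~\ref{eq:nodes}. \hfill$\square$

\paragraph{Geometric spacing.}
For $k=k_+\dn x$ with $0\le x\le K$, the differential equation of $\dn$ reads
\[
-\frac{d\log k}{dx}=\Big[\Big(1-\frac{k^2}{k_+^2}\Big)\Big(1-\frac{k_-^2}{k^2}\Big)\Big]^{1/2}.
\]
The right side lies between $1-k^2/k_+^2-k_-^2/k^2$ and $1$. Integrating over a
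step of length $K/H$ gives
\[
\Big(1-\frac{k_h^2}{k_+^2}-\frac{k_-^2}{k_{h+1}^2}\Big)\frac KH
\le\log\frac{k_h}{k_{h+1}}\le\frac KH .
\]

\paragraph{Proof of Proposition~\ref{prop:mix}.}
Fix $\varphi\in(a_+,1)$. By Lemma~\ref{lem:reflect}, $\det X$ is a rational
function of $k$ of degree at most $2Hd$, and it has the symmetry required in
Eq.~\ref{eq:sym}. With Eq.~\ref{eq:zolo}, there is therefore an
$a\in[a_-,a_+]$ at which
\[
\det X(a)\ge Z_{2Hd}^{1/2}\ge\rho^{Hd}.
\]
By the inequality of arithmetic and geometric means, the mean eigenvalue of
$X(a)$ is at least $\rho^H\ge Z_H/4$. Since $\Psi(\zeta,\cdot)$ is convex and
nondecreasing,
\[
\frac{\operatorname{tr}R_V}{d\,P}
=\frac1d\operatorname{tr}\Psi(\zeta,X)
\ge\Psi\big(a_-\beta,\,Z_H/4\big)
\]
at this model. Letting $\varphi\to1$, so that $\beta\to1$ uniformly, completes
the proof. \hfill$\square$

\end{document}
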